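# Limits of the Duality of Channel Encoding and Decoding: The Cost of Exact Forward Soft Decoding of Rate-1 Binary Convolutional Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, You, Liew and Vucetic showed that the forward maximum a posteriori (MAP) decoder of a rate-1 binary convolutional code is a dual encoder acting on logarithms of soft symbols. For a code of memory $n$, it has $N\le 2^n-1$ registers. We ask how far any exact soft-output forward decoder, linear or not, can improve on it. We assume long unterminated frames on the Gaussian channel, a decoding delay $D$, and real registers processed by piecewise Lipschitz functions.

For every code, we determine the least number of register reads per symbol, up to a constant factor and an additive constant. It is the number of octaves above $2D$ in which the impulse response of the dual encoder has a nonzero real Hankel determinant. For a primitive, uncancelled feed-forward polynomial, we deduce that $\Omega(n)$ operations per symbol are necessary at every delay up to $2^{(1-\epsilon)n}$, for fixed $\epsilon>0$. Known online multiplication attains $n^{1+o(1)}$. At zero delay, we also prove a bound of order $\log N$ for every feed-forward polynomial and most feedback polynomials. Finally, we give explicit codes whose encoding and hard MAP decisions take $O(\log n)$ XOR gates, but whose zero-delay soft outputs take $\Omega(\sqrt n/\log n)$ operations per symbol.

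## I. Introduction

A convolutional encoder is a shift register with a few modulo-2 adders, and it is usually far cheaper than its decoder. The BCJR algorithm [1] computes the a posteriori probability of each information bit on a trellis. For memory $n$, it updates $2^n$ state probabilities per symbol.

Li, You, Liew and Vucetic [2] found that rate-1 codes do not need the trellis. For the generator $a(x)/q(x)$, let $z(x)$ be the polynomial of least degree such that $a(x)z(x)=x^N+1$. Then the forward BCJR recursion is equivalent to the *dual encoder* $q(x)z(x)/(x^N+1)$, applied to logarithms of soft symbol estimates. This duality was extended to non-binary codes in [3] and to rate-1/2 codes in [4].

In [2] and [4], the gain at rate 1 is described as a reduction from exponential to linear complexity. The cost of the dual encoder is, however, linear in $N$, and $N=2^n-1$ when $a(x)$ is primitive. The true cost of the soft outputs is therefore left open. In particular, a better duality might conceivably make the soft decoder as cheap as the encoder.

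In this paper, we bound the cost of all exact forward decoders, code by code. Theorem 1 expresses the least number of register reads per symbol through Hankel determinants. Theorems 2, 3 and 4 show that the Hankel matrices have large rank at many scales. For primitive codes, the outcome is that complexity linear in $n$ cannot be beaten unless the delay is nearly as long as the dual encoder. The lower bounds use no complexity-theoretic hypothesis.

The closest earlier lower bounds concern online convolution. Our Lemma 1 adapts the information transfer method of Paterson, Fischer and Meyer [5] and of Pătraşcu and Demaine [6]. With this method, Clifford and Jalsenius [7] proved logarithmic cell-probe bounds for a random filter and for one specially designed filter. Binary filters of those kinds have Hankel rank modulo 2 proportional to their length, so for codes of memory $n$ they lead only to bounds of order $\log n$. The Hankel matrices of a dual encoder have rank at most $n$ modulo 2. Our task is to show that their *real* rank is nevertheless large, at linearly many scales. Andersson and Yehudayoff [8] study the space, rather than the time, needed for online convolution. Our upper bound on reads refines partitioned convolution [9] by means of Padé approximants. The upper bounds on operations are direct applications of [10] and [11].

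Section II defines the model and characterizes the number of reads. Section III treats three classes of codes, and Section IV compares the bounds with achievable operation counts. Section V concludes. The proofs are collected in the Appendix.

## II. Complexity of MAP Forward Decoding

### A. The decoding map

Let $a(x)$ and $q(x)$ be binary polynomials with $a(0)=q(0)=1$, $\deg a=n\ge1$ and $\deg q\le n$. Following [2], we call the code generated by $a(x)/q(x)$ a general convolutional (GC) code, and a feed-forward only convolutional (FFC) code if $q=1$. Let $N$ be the least positive integer with $a(x)\mid x^N+1$. We write $\log$ for the base-2 logarithm.

The information bits $b_1,\dots,b_K$ are independent and equiprobable. The unterminated codeword $c_1,\dots,c_K$ is sent by BPSK over an additive white Gaussian noise channel. The decoder receives the soft symbol estimates $\hat x_{c_k}=E[(-1)^{c_k}\mid y_k]$, which have a positive joint density on $(-1,1)^K$. It must output $\hat x_{b_k}=E[(-1)^{b_k}\mid y_1,\dots,y_k]$.

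Expand $q(x)/a(x)=\sum_{k\ge0}w_kx^k$ over GF(2), and regard each $w_k$ as the integer 0 or 1. Then $w_0=1$, and $w_{k+N}=w_k$ for $k\ge1$. The coded bits are independent given the channel output, and $b_k=\bigoplus_{j\le k} w_{k-j}c_j$. Hence

$$\hat x_{b_k}=\prod_{j\le k}\hat x_{c_j}^{\,w_{k-j}},\qquad \ln|\hat x_{b_k}|=\sum_{j\le k}w_{k-j}\ln|\hat x_{c_j}|. \tag{1}$$

This is the duality of [2], and $(w_k)$ is the impulse response of the dual encoder.

### B. The decoder model

Call a function *piecewise Lipschitz* if its domain is a countable union of sets on each of which it is Lipschitz. This class is closed under composition. It contains the arithmetic operations, $\exp$, $\ln$, $\tanh$, maximum and rounding.

A *decoder with delay $D$* works in steps $1,\dots,K+D$, as follows.

1. It receives $\hat x_{c_k}$ in step $k$, and outputs $\hat x_{b_k}$ in one of the steps $k,\dots,k+D$. The outputs are exact for almost every input.
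2. Real numbers pass between steps only through registers. Each register holds one real number, and there may be any number of registers.
3. Each step reads and writes finitely many registers. Every value written or output is a piecewise Lipschitz function of the current input and the values read.
4. The *schedule* specifies the registers accessed, the functions used and the output times. It may depend on the input. We require only that the input space be a countable union of Borel sets on each of which the schedule is fixed.

Thus branching, indirect addressing and precomputed constants are all allowed.

Let $R_D$ be the infimum, over decoders, of the lower limit as $K\to\infty$ of the expected number of reads per symbol. Define $C_D$ in the same way for the number of *operations*, where an operation is a piecewise Lipschitz function of at most two real operands. An operation needs at most two reads, and an output needs at most one. Therefore

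$$C_D\ge (R_D-1)/2. \tag{2}$$

### C. Normal indices

Consider the real Hankel matrices

$$H_L=(w_{i+j-1})_{1\le i,j\le L}.$$

As in Padé approximation, we call $m\geq 1$ a *normal index* if $\det H_m\ne0$. We also count $0$ as normal. By periodicity, no normal index exceeds $N$. An *octave* is an interval $(2^{j-1},2^j]$ with $j\ge0$. Put

$$\nu_D=\text{the number of octaves that contain a normal index greater than }2D.$$

**Example 1:** For the FFC code $a(x)=x^n+1$, we have $w_k=1$ exactly when $n\mid k$. The first row of $H_L$ vanishes for $L<n$, and $H_n$ is a permutation matrix. So $\nu_0=1$. Correspondingly, $\hat x_{b_k}=\hat x_{c_k}\hat x_{b_{k-n}}$ needs one read per symbol, however long the dual encoder is.

Length alone thus does not force a high cost. What forces it is large rank at many different scales.

**Lemma 1:** For every decoder with delay $D$ and almost every input, the number of reads in a frame is at least

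$$\sum_{j\ge0}\Big\lfloor\frac{K}{2^{j+1}}\Big\rfloor\max\{\operatorname{rank}H_{2^j}-D,\,0\}. \tag{3}$$

The proof is in Appendix A.

**Theorem 1 - Read complexity of forward decoding:** For every GC code and every $D\ge0$,

$$\nu_D/8\ \le\ R_D\ \le\ 6\nu_D+6 .$$

Moreover, $R_0\ge\nu_0/4$.

The proof is in Appendix B. It also shows that half of each lower bound holds for every frame length $K\ge4N$ and almost every received word. The signal-to-noise ratio plays no role.

## III. Lower Bounds for Three Classes of Codes

### A. Codes with a primitive feed-forward polynomial

**Example 2:** For the FFC code $a(x)=x^3+x+1$, the sequence $w_1,w_2,\dots$ repeats the word $1101001$. Modulo 2, all its Hankel determinants of order greater than 3 vanish. Over the integers,

$$|\det H_3|=1,\qquad|\det H_6|=2^3,\qquad|\det H_7|=2^5 .$$

The orders $3,6,7$ are the partial sums of $\binom31,\binom32,\binom33$. Every maximum-length sequence behaves in this way.

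**Theorem 2 - Hankel determinants of a primitive code:** Let $a(x)$ be primitive of degree $n\ge2$, and let $q\ne a$. For $1\le j\le n$, put $L_j=\sum_{i=1}^j\binom ni$. Then

$$\det H_{L_j}=2^{\sum_{i=1}^j(i-1)\binom ni}\times(\text{an odd integer}).$$

In particular, $L_1,\dots,L_n$ are normal indices.

**Corollary 1 - Linear complexity is necessary:** Under the assumptions of Theorem 2,

$$n/12<R_0\le6n+12,\qquad C_0>n/24-1/2 .$$

For $0\le D<N$ and $\lambda=\log\frac N{D+1}$,

$$(0.09\lambda-1)/8\ \le\ R_D\ \le\ 6\lambda+18 .$$

Hence, for fixed $\epsilon>0$ and $D\le2^{(1-\epsilon)n}$, we have $R_D=\Theta(n)$ and $C_D=\Omega(n)$ as $n\to\infty$.

Both statements are proved in Appendix C. They hold however few taps $a(x)$ has.

### B. GC codes with a typical feedback polynomial

Example 1 shows that no bound growing with $N$ can hold for all codes. For each $a(x)$, however, such a bound holds for most $q(x)$. Let $\tau(N)=N^{o(1)}$ be the number of divisors of $N$.

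**Theorem 3 - Forward decoding of a typical GC code:** Fix any $a(x)$, any $D\ge0$ and any $\delta\in(0,1)$. For all but a fraction $\delta$ of the $2^n$ choices of $q(x)$,

$$R_D\ \ge\ \frac\delta6\log\frac{N}{16\,\tau(N)(D+1)}-1 .$$

The proof is in Appendix D. Since $\nu_0\le\log N+2$, most feedback polynomials give $R_0=\Theta(\log N)$ for large $N$.

### C. Arbitrary codes

Theorem 3 says nothing about a prescribed $q(x)$, such as $q=1$. The next theorem does, at the price of a doubly logarithmic factor. Let $\varphi$ be Euler's function.

**Theorem 4 - Forward decoding of an arbitrary code:** There is an absolute constant $\kappa>0$ with the following property. If $\gcd(a,q)=1$, and $a(x)$ has a root of multiplicative order $M$ in an extension of GF(2), then

$$\nu_D\ \ge\ \kappa\,\frac{\log\big(\varphi(M)/(n+2D)\big)}{\log\log(4M)} .$$

The proof is in Appendix E. It uses Dobrowolski's theorem on Lehmer's problem [12].

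**Corollary 2 - Forward decoding of almost all FFC codes:** All but a fraction $O(1/\log n)$ of the FFC codes of memory $n$ have $C_0=\Omega(n/\log^2n)$.

**Corollary 3 - Duality cannot preserve the gate count:** Let $p=3^k$ with $k\geq1$. Consider the FFC code $a(x)=(1+x)^p+x^p$, of memory $n=p-1$. Its encoder and its zero-delay hard-decision MAP decoder can each be built from delay lines and $O(\log n)$ XOR gates. Its soft outputs require $C_0=\Omega(\sqrt n/\log n)$.

Both corollaries are proved in Appendix F.

## IV. Comparison with Achievable Operation Counts

Van der Hoeven [10] multiplies two complex power series to order $N$ in $O\big(N\ln N\,e^{2\sqrt{\ln2\,\ln\ln N}}\big)$ operations. His algorithm is online: each output coefficient is produced before the next input coefficients are read.

By periodicity, the real filter in (1) is

$$1+\frac{w_1x+\dots+w_Nx^N}{1-x^N}.$$

Cut the input into blocks of length $N$, multiply each block online by the numerator, and add the overlapping products. The denominator costs one addition per symbol. To obtain the signs, apply the same filter to the channel hard decisions and reduce modulo 2. Thus every code satisfies

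$$C_0\le(\log N)^{1+o(1)}\qquad(N\to\infty).$$

Table I compares this with the lower bounds, converted to operations by (2).

**Table I.** Operations per symbol at zero delay, for fixed $\delta,\epsilon>0$ and large $N$.

| Codes | Lower bound | Upper bound |
|---|---|---|
| $a$ primitive, $q\ne a$ | $n/24-1/2$ | $n^{1+o(1)}$ |
| Any $a$, a fraction $1-\delta$ of all $q$ | $(\delta/12-o(1))\log N$ | $(\log N)^{1+o(1)}$ |
| $a$ irreducible, $q\ne a$, $N\ge n^{1+\epsilon}$ | $\Omega(\log N/\log\log N)$ | $(\log N)^{1+o(1)}$ |
| Almost all FFC codes | $\Omega(n/\log^2n)$ | $n^{1+o(1)}$ |

Some restriction on the delay is needed in Corollary 1. For $D\ge N/2$, Theorem 1 gives $R_D\le6$. As for operations, the recent preprint [11] computes the exact discrete Fourier transform of any length $L$ in $O(L(\log L)^{1-10^{-13}})$ complex operations. Using it for the block products above gives $C_{N-1}=O(n^{1-10^{-13}})$, which is sublinear. None of our other results depends on [11].

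## V. Conclusions

We have determined, for each rate-1 code and each delay, the order of the number of register reads needed for exact forward soft decoding. For primitive codes at zero delay, the cost $2^n-1$ of the dual encoder can be lowered to $\Theta(n)$ reads and no further. The number of operations lies between $\Omega(n)$ and $n^{1+o(1)}$. Soft outputs can be exponentially more expensive than both encoding and hard MAP decisions.

The constants in the lower bounds are small, so the results are asymptotic in nature. They do not cover approximate outputs, or bidirectional decoding of a terminated frame that is stored in full. We have not closed the gap of $n^{o(1)}$ in the operation count, and we do not know whether the denominator in Theorem 4 is needed.

## VI. Appendix

### A. Proof of Lemma 1

Almost every input lies in a Borel set $\mathcal B$ of positive measure on which the schedule is fixed, the outputs are correct and no input is zero. It suffices to count the reads of this schedule.

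Let $I=(t-L,t]$ and $J=(t,t+L]$ be adjacent intervals of steps in $[1,K]$, with $L>D$. Let $\mu$ be the number of reads during $J$ that return a value written during $I$. We claim that

$$\mu\ge\operatorname{rank}H_L-D. \tag{4}$$

By Fubini's theorem, we can fix the inputs outside $I$ so that the remaining slice of $\mathcal B$ has positive $L$-dimensional measure. On this slice, all values written before $I$ are constant, and so are the inputs during $J$. Every output produced during $J$ is therefore a piecewise Lipschitz function of the $\mu$ values read. This applies in particular to the vector

$$v=\big(\ln|\hat x_{b_{t+i}}|\big)_{1\le i\le L-D}.$$

Piecewise Lipschitz maps do not increase Hausdorff dimension. So the values of $v$ on the slice form a set of dimension at most $\mu$.

Now put $u=(\ln|\hat x_{c_{t+1-j}}|)_{1\le j\le L}$. By (1), $v=H'u+\text{const}$, where $H'$ consists of the first $L-D$ rows of $H_L$. The vector $u$ ranges over a set of positive measure. Its image is not a null set in the range of $H'$, because the preimage of such a null set is null. So the values of $v$ form a set of dimension $\operatorname{rank}H'\ge\operatorname{rank}H_L-D$. This proves (4).

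Apply (4) to the two halves of every block $(i2^{j+1},(i+1)2^{j+1}]$ contained in $[1,K]$. A given writing step and a later reading step lie in opposite halves of at most one such block. No read is counted twice, and (3) follows. ∎

*Remark.* The argument does not depend on the inputs having infinite precision. Suppose that each $|\hat x_{c_k}|$ may take either of two nonzero values, that registers hold bit strings, and that the schedule is independent of the input. Vary the inputs at $\operatorname{rank}H'$ linearly independent columns of $H'$. This gives $2^{\operatorname{rank}H'}$ distinct vectors $v$. Hence (3) also bounds the number of bits read by an exact decoder of this kind.

### B. Proof of Theorem 1

*Lower bound.* Suppose that $(2^{j-1},2^j]$ contains a normal index $m>2D$. Then

$$\operatorname{rank}H_{2^j}-D\ge m-D>m/2>2^{j}/4 .$$

As $K\to\infty$, this octave contributes at least $1/8$ per symbol to (3). If $D=0$, the rank exceeds $2^j/2$, and the contribution is at least $1/4$. If $K\ge4N$, the floor in (3) loses at most a factor 2 in these terms.

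For the upper bound we need the classical block structure of the Padé table [13], which we prove for completeness. Write $W(x)=\sum_{k\ge1}w_kx^k\in\mathbb Z[[x]]$.

**Lemma 2:** Let $m$ be a normal index, and let $m'$ be the next one, with $m'=\infty$ if there is none. There are $P_m,Q_m\in\mathbb Q[x]$ of degree at most $m$, with $Q_m(0)=1$, such that

$$Q_mW\equiv P_m\pmod{x^{m+m'}}.$$

For $m'=\infty$, this means equality.

*Proof.* Write $Q_m=\sum_{i=0}^m\gamma_ix^i$ with $\gamma_0=1$. For $k>m$, put $e_k=\sum_i\gamma_iw_{k-i}$. Since $H_m$ is invertible, we can choose the $\gamma_i$ so that $e_{m+1}=\dots=e_{2m}=0$. Let $P_m$ be the part of $Q_mW$ of degree at most $m$. Let $t>m$ be least with $e_{m+t}\ne0$, with $t=\infty$ if there is no such index. We must show that $t=m'$.

For $L>m$, replace each column $j>m$ of $H_L$ by $\sum_i\gamma_i\cdot(\text{original column }j-i)$. The determinant is unchanged, and the new entry in row $k$ is $e_{k+j-1}$. If $L<t$, column $m+1$ becomes zero. If $L=t$, the upper right $m\times(t-m)$ block becomes zero. The lower right block is then zero above its antidiagonal and equal to $e_{m+t}$ on it. So $\det H_t=\pm e_{m+t}^{\,t-m}\det H_m\ne0$, where $\det H_0=1$. ∎

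*Upper bound.* Put $G_m=P_m/Q_m$ and $\nu=\nu_D$. Let $m_0$ be the largest normal index not exceeding $2D$. Let $m_1<\dots<m_\nu$ be the largest normal indices in the octaves counted by $\nu_D$. Then $m_\nu$ is the last normal index, so Lemma 2 gives $W=G_{m_\nu}$. Thus

$$1+W=F_0+F_1+\dots+F_\nu,\qquad F_0=1+G_{m_0},\quad F_i=G_{m_i}-G_{m_{i-1}} .$$

We store each $\ln|\hat x_{c_k}|$ on arrival and run these filters separately, padding the input with zeros after step $K$. Their outputs for time $k$ are read and summed in step $k+D$.

For $i\ge1$, let $B$ be the normal index following $m_{i-1}$. It lies in the same octave as $m_i$, so $m_i<2B$. The numerator and denominator of $F_i$ have degree at most $2m_i$. Hence $F_i$ has a realization with at most $4B$ state variables. Lemma 2 also gives $F_i\equiv0\pmod{x^B}$. Its outputs at times $t+1,\dots,t+B$ therefore depend only on the inputs up to time $t$.

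In each step $t$ divisible by $B$, read the state of $F_i$ and the last $B$ inputs. Then write the new state and the next $B$ outputs. Each of these outputs is later read once. The cost is at most $(4B+B+B)/B=6$ reads per symbol.

The filter $F_0$ has at most $2D$ state variables. In each step $t$ divisible by $D+1$, read its state and the last $D+1$ inputs. Then write the new state and the outputs for times $t-D,\dots,t$. These are ready in time, and the cost is at most 4 reads per symbol.

By (1), the signs are obtained by passing the channel hard decisions through the binary filter $q(x)/a(x)$. Keep its $n$-bit state as an integer in one register. Reading this state and the delayed sign costs 2 more reads per symbol. The total is at most $6\nu+6$. ∎

### C. Proof of Theorem 2 and Corollary 1

*Theorem 2.* Write $q=a+xr$, where $r\ne0$ and $\deg r<n$. Then $(w_k)_{k\ge1}$ is a nonzero solution of the binary recurrence defined by $a(x)$. Hence

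$$w_k=\operatorname{Tr}(\theta\alpha^k)\qquad(k\ge1)$$

for a primitive element $\alpha$ and some $\theta\neq0$ in $\mathrm{GF}(2^n)$.

Choose a basis of this field over GF(2). Let $X_i\in\{0,1\}^n$ be the coordinate vector of $\theta\alpha^{i-1}$. Let $Y_k$ be the coordinate vector of $\alpha^k$ in the trace-dual basis. Then $w_{i+k-1}$ is the parity of $X_i\cdot Y_k$.

For $S\subseteq\{1,\dots,n\}$, let $X^S$ be the product of the coordinates of $X$ indexed by $S$. Over the integers,

$$w_{i+k-1}=\frac12\Big(1-\prod_{s=1}^n(1-2X_{i,s}Y_{k,s})\Big)=\sum_{S\ne\emptyset}(-2)^{|S|-1}X_i^SY_k^S .$$

Define the matrices $U=(X_i^S)$ and $V=(Y_k^S)$, each with $L_j$ rows and one column for every nonempty $S$. The Cauchy–Binet formula gives

$$\det H_{L_j}=\sum_{\mathcal F}\det U_{\mathcal F}\,\det V_{\mathcal F}\prod_{S\in\mathcal F}(-2)^{|S|-1}, \tag{5}$$

where $\mathcal F$ runs over the families of $L_j$ nonempty sets. The exponent $\sum_{S\in\mathcal F}(|S|-1)$ has a unique minimizer, namely $\mathcal F_0=\{S:1\le|S|\le j\}$. Its value there is the exponent in the theorem. It remains to show that $\det U_{\mathcal F_0}$ and $\det V_{\mathcal F_0}$ are odd. This is a form of the cyclic structure of punctured Reed–Muller codes [14], and we verify it directly.

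Suppose that the columns of $U_{\mathcal F_0}$ are dependent modulo 2. Then some nonzero multilinear binary polynomial $f$, of degree at most $j$ and without constant term, vanishes at $\theta\alpha^i$ for $0\le i<L_j$.

Each coordinate of $y\in\mathrm{GF}(2^n)$ is a $\mathrm{GF}(2^n)$-linear combination of the powers $y^{2^s}$. So $f(y)$ is a combination of powers $y^e$, where $e$ is a sum of between 1 and $j$ powers of two. Modulo $N=2^n-1$, such an $e$ equals an integer in $[1,N]$ of binary weight at most $j$. There are exactly $L_j$ such integers, and the corresponding elements $\alpha^e$ are distinct.

Thus $i\mapsto f(\theta\alpha^i)$ is a combination of $L_j$ geometric sequences with distinct ratios, and it has $L_j$ consecutive zeros. By the Vandermonde determinant, it is identically zero. Since $\alpha$ is primitive and $f(0)=0$, the polynomial $f$ vanishes on all of $\{0,1\}^n$. This is a contradiction.

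The same argument applies to $V_{\mathcal F_0}$, with $\theta$ replaced by $\alpha$. Hence the term $\mathcal F_0$ in (5) contains exactly the stated power of 2, and every other term is divisible by a higher power. ∎

*Corollary 1.* Let $J=\lfloor(n+1)/3\rfloor$. For $0\le i<J$ we have $\binom n{i+1}\ge2\binom ni$. So $L_{j+1}>2L_j$ for $1\le j<J$, and $L_1,\dots,L_J$ lie in different octaves. Also $L_J\le2^{n-1}<L_n$. Hence $n/3<J+1\le\nu_0\le n+1$. Theorem 1 and (2) now give the bounds at zero delay.

For general $D$, only the octaves meeting $[D+1,N]$ can count, so $\nu_D\le\lambda+2$. For the lower bound we may assume $n\ge4$, since the bound is negative otherwise. For $\lfloor n/4\rfloor\le j<n$,

$$L_{j+1}=L_j+\binom nj\frac{n-j}{j+1}\le\frac{n+1}{j+1}L_j\le4L_j .$$

The entropy bound on binomial sums gives $L_{\lfloor n/4\rfloor}\le2^{0.82n}$. Put $i_0=\lceil\log\max\{2^{0.82n},2D\}\rceil$. For $i_0\le i<n$, the interval $(2^i,2^{i+2}]$ therefore contains some $L_j$, and this $L_j$ exceeds $2D$. Taking every second $i$, we get

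$$\nu_D\ge\frac{n-i_0}2\ge\frac{\min\{0.18n,\lambda-1\}-1}2\ge0.09\lambda-1 .$$

Theorem 1 and (2) complete the proof. ∎

### D. Proof of Theorem 3

We estimate the rank by a fourth moment. Moment methods for matrices built from linear codes appear, for example, in [15].

Choose $q$ uniformly at random. Then $(w_k)_{k\ge1}$ is a uniform solution of the recurrence defined by $a(x)$. Let $S$ be the symmetric $L\times L$ matrix with entries $(-1)^{w_{i+j-1}}$, and put $Z_L=\operatorname{tr}(S^4)/L^3$. The matrix $S+2H_L$ has rank one, and $\operatorname{tr}(S^2)=L^2$. The Cauchy–Schwarz inequality, applied to the squared eigenvalues, gives

$$\operatorname{rank}H_L+1\ge\operatorname{rank}S\ge\frac{(\operatorname{tr}S^2)^2}{\operatorname{tr}S^4}=\frac L{Z_L}. \tag{6}$$

Expand $\operatorname{tr}S^4=\sum S_{ij}S_{ij'}S_{i'j}S_{i'j'}$, and put $s=|i-i'|$ and $t=|j-j'|$. Each term has the form

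$$(-1)^{w_k+w_{k+s}+w_{k+t}+w_{k+s+t}}$$

with $k\geq1$. Its expectation is 1 if the exponent vanishes modulo 2 on every solution of the recurrence, and 0 otherwise. The first case occurs exactly when

$$a(x)\mid(1+x^s)(1+x^t). \tag{7}$$

Here we used that the right side is self-reciprocal and that $a(0)=1$.

The terms with $st=0$ contribute at most $2L^3$. We now count the solutions of (7) with $1\le s,t\le L$. Fix $d=\gcd(s,N)$, and put $a_d=\gcd(a,1+x^d)$, which equals $\gcd(a,1+x^s)$. Let $e$ be the least positive integer such that $a/a_d$ divides $1+x^e$. It depends only on $d$, and (7) forces $e\mid t$. Furthermore,

$$a\ \big|\ (1+x^d)(1+x^e)\ \big|\ (1+x^{de})^2=1+x^{2de},$$

so $N\le2de$. Each divisor $d$ of $N$ thus accounts for at most $(L/d)(L/e)\le2L^2/N$ pairs $(s,t)$. Each pair arises from at most $4L^2$ terms. Consequently,

$$E[Z_L]\le2+\frac{8\tau(N)L}N\le3\qquad\text{for }L\le\frac N{8\tau(N)} .$$

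Let $\mathcal L$ be the set of powers of two in $[D+1,\,N/(8\tau(N))]$, and let $T=|\mathcal L|$. Then $T\ge\log\frac N{16\tau(N)(D+1)}$. We may assume $T\geq1$, since the claim is trivial otherwise.

By Markov's inequality, $\sum_{L\in\mathcal L}Z_L\le3T/\delta$ with probability at least $1-\delta$. In that event, the Cauchy–Schwarz inequality gives $\sum_{L\in\mathcal L}1/Z_L\ge\delta T/3$. By (3) and (6),

$$R_D\ge\frac12\sum_{L\in\mathcal L}\Big(\frac1{Z_L}-\frac{D+1}L\Big)\ge\frac{\delta T}6-1 .$$

This proves Theorem 3. ∎

### E. Proof of Theorem 4

For a nonzero $f\in\mathbb Z[X]$, the Mahler measure $\mathcal M(f)$ is the geometric mean of $|f|$ on the unit circle. For an algebraic number $\beta$ of degree $d$, with primitive minimal polynomial $f_\beta$, the height is $h(\beta)=d^{-1}\log\mathcal M(f_\beta)\ge0$. We use two standard facts. First, $h(\beta^s)=s\,h(\beta)$ for $s\ge1$. Second, $\log\mathcal M(f)$ is at least the sum of the heights of the roots of $f$, counted with multiplicity.

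We also use the following weak form of Dobrowolski's theorem [12]. There is an absolute constant $\kappa_0>0$ such that every nonzero $\beta$ of degree $d$ that is not a root of unity satisfies

$$d\,h(\beta)\ge\kappa_0/(\log2d)^3. \tag{8}$$

We first bound the gaps between normal indices. Let $m<\varphi(M)$ be normal, and take $m'$, $P=P_m$ and $Q=Q_m$ from Lemma 2.

*Case 1: some complex root of $Q$ is not a root of unity.* Then $m\geq1$. Let $A$ be the rational companion matrix of $X^mQ(1/X)$, and let $\mathbf y_t$ be the column vector $(w_{t+1},\dots,w_{t+m})$. Lemma 2 gives $\mathbf y_t=A^t\mathbf y_0$ for $0\le t<m'$. The columns of $H_m$ are $\mathbf y_0,\dots,\mathbf y_{m-1}$. Hence $A^sH_m$ has entries 0 and 1 for every integer $s$ with $1\le s\le m'-m$. It follows that

$$f(X)=\det(XH_m-A^sH_m)=\det H_m\cdot\det(XI-A^s)$$

is a nonzero integer polynomial. By Hadamard's inequality, $\mathcal M(f)\le(2\sqrt m)^m$.

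The matrix $A$ has a nonzero eigenvalue $\beta$, of degree $d\le m$, that is not a root of unity. All $d$ conjugates of $\beta$ are eigenvalues of $A$, and their $s$-th powers are roots of $f$, counted with multiplicity. By (8),

$$\frac{s\kappa_0}{(\log2m)^3}\le s\,d\,h(\beta)\le\log\mathcal M(f)\le m\log(2\sqrt m).$$

So $m'$ is finite, and $m'\le\kappa_1m(\log2m)^4$ for an absolute constant $\kappa_1\ge1$.

*Case 2: all complex roots of $Q$ are roots of unity.* This includes $Q=1$. Up to sign, $Q$ is a product of cyclotomic polynomials, so $Q$ and $P$ have integer coefficients. Reduce the congruence of Lemma 2 modulo 2, and multiply by $a$. Since $aW=q+a$ over GF(2),

$$Q(q+a)+Pa\equiv0\pmod{x^{m+m'}}.$$

The left side has degree at most $m+n$. If $m'>n$, it is therefore zero. As $\gcd(a,q)=1$, we then have $a\mid Q$ modulo 2. So the given root of order $M$ is a root, modulo 2, of some cyclotomic factor $\Phi_d$ of $Q$. This forces $M\mid d$, and hence $m\ge\varphi(d)\ge\varphi(M)$, contrary to assumption. Thus $m'\le n$ in this case.

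Now put $\Lambda=\kappa_1(\log2M)^4$, and take any $y$ with $n\le y<\varphi(M)$. Let $m$ be the largest normal index not exceeding $y$. Then $m'>y\ge n$, so Case 1 applies and $m'\in(y,\Lambda y]$.

Apply this to all the numbers $y=(n+2D)(2\Lambda)^i$, $i\ge0$, that are smaller than $\varphi(M)$. The resulting normal indices exceed $2D$. They differ from one another by factors greater than 2, so they lie in different octaves. Hence

$$\nu_D\ge\frac{\log\big(\varphi(M)/(n+2D)\big)}{\log(2\Lambda)} .$$

Since $\log(2\Lambda)=O(\log\log(4M))$, the theorem follows when the numerator is positive. Otherwise it is trivial. ∎

### F. Proof of Corollaries 2 and 3

We have $M\le2^n$ and $\varphi(M)\ge M/\log(2M)$. For an FFC code, Theorems 1 and 4 and inequality (2) therefore give

$$C_0=\Omega\Big(\frac{\log M}{\log n}\Big)\qquad\text{whenever }\frac{\log M}{\log n}\to\infty. \tag{9}$$

*Corollary 2.* Choose $a$ uniformly among the $2^{n-1}$ polynomials of degree $n$ with $a(0)=1$. A given polynomial $f$ divides $a$ with probability at most $2^{1-\deg f}$. There are at most $2^d/d$ irreducible polynomials of degree $d$. Their expected total contribution to $\deg a$ is therefore at most $2^d\sum_{k\ge1}2^{1-kd}\le4$.

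Put $y=n/\log n$. By Markov's inequality, $a$ has an irreducible factor of degree greater than $y$, except with probability at most $4y/n$.

At most $2^{2y/3}$ irreducible polynomials have roots of order at most $2^{y/3}$. The probability that one of them has degree greater than $y$ and divides $a$ is at most $2^{1-y/3}$. So, with probability $1-O(1/\log n)$, some root of $a$ has order $M>2^{y/3}$. Now apply (9). ∎

*Corollary 3.* Write $p=2^{e_1}+\dots+2^{e_s}$ in binary, so that $s=O(\log n)$. Over GF(2),

$$a(x)+1=x^p+\sum_{t=1}^s x^{2^{e_t}}\prod_{i<t}\big(1+x^{2^{e_i}}\big).$$

This filter is strictly causal. By sharing the partial products, it can be built from delay lines and $O(s)$ XOR gates. In a feed-forward path it gives the encoder, and in a feedback path it gives $1/a(x)$. By (1), the latter maps the channel hard decisions to the hard MAP decisions.

To find a root of large order, we follow the counting argument of von zur Gathen and Shparlinski [16]. Let $\zeta$ have order $p$ in an extension of GF(2), and put $\gamma=1+\zeta$. Then $\gamma^{-1}$ is a root of $a(x)$. Since 2 is a primitive root modulo $3^k$, the element $\zeta$ has degree $2p/3$. For the same reason, $1+\zeta^i$ is a power of $\gamma$ whenever $3\nmid i$.

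Let $E$ be the set of positive integers $i\le\sqrt p$ that are coprime to 6. The polynomials $\prod_{i\in S}(1+x^i)$, for $S\subseteq E$, are distinct over GF(2). Indeed, cancel the common factors of two such products. The largest remaining $i$ supplies a root of order $i$ that the other product lacks.

These polynomials have degree at most $(\sqrt p+1)^2/4<2p/3$. Their values at $\zeta$ are therefore distinct powers of $\gamma$. Hence $\gamma^{-1}$ has order $M\ge2^{|E|}\ge2^{\sqrt p/3-1}$, and (9) completes the proof. ∎
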